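\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Ipq}{\mat{I}_{p,q}}
\newcommand{\Lsym}{\mat{L}_{\mathrm{sym}}}
\newcommand{\Lrw}{\mat{L}_{\mathrm{rw}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tti}[1]{\|#1\|_{2\to\infty}}
\newcommand{\infnorm}[1]{\|#1\|_{\infty}}

\title{Random walk spectral embedding: a short proof of\\ uniform consistency and asymptotic normality}
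\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the result of Modell and Rubin-Delanchy that the random walk spectral embedding of a generalised random dot product graph estimates degree-corrected latent positions uniformly, with Gaussian limiting error. Deleting a node barely disturbs the eigenvector equation of the random walk, so each leading eigenvector lies near a low-dimensional subspace which is independent of that node's edges. Bounding the noise on this whole subspace gives one inequality, from which both statements follow. Beyond textbook linear algebra and probability, the proof uses only the matrix Bernstein inequality. It also weakens the sparsity requirement from $n\rho_n=\omega(\log^{4c}n)$, where $c\ge1$, to $n\rho_n=\omega(\log n)$, and replaces the factor $\log^c n$ in the uniform bound by $\log^{1/2}n$.
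\end{abstract}

\section{Introduction}

Spectral embedding represents the nodes of a network as points, using a few eigenvectors of a matrix built from the graph. When degrees vary, the choice of matrix matters. Under the degree-corrected stochastic block model \citep{karrer}, the adjacency and symmetric Laplacian embeddings spread each community along a ray. Modell and Rubin-Delanchy \citep{mrd} showed that the random walk Laplacian instead gathers each community about a single point. Their main result holds for the generalised random dot product graph \citep{grdpg} and has two parts: a bound on the largest error over all nodes, and a central limit theorem for the errors at finitely many nodes.

Their proof transfers two substantial results about the symmetric Laplacian, a uniform bound of Rubin-Delanchy et al.\ \citep{grdpg} and an eigenvector expansion of Tang and Priebe \citep{tp}. Most of the work lies in those two results. The underlying obstacle is that the error at a node is essentially a sum over its edges, weighted by eigenvector entries which themselves depend on those edges.

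The purpose of this paper is to prove both parts from first principles. We remove the dependence by leaving out one node, an idea we take from Zhong and Boumal \citep{zb} and Abbe et al.\ \citep{afwz}, and which was adapted to Laplacians by Deng et al.\ \citep{dls} and Ke and Wang \citep{kw}. Two choices make the argument short. First, we use only the \emph{span} of the leading eigenvectors of the smaller graph, and all that the probabilistic step needs to know about it is its dimension. These eigenvectors are never aligned with anything, and their entries are never estimated. Second, we align the embedding with its target by the linear map which the eigenvector equation itself supplies. The error then satisfies an exact identity with two terms.

Sections~\ref{sec:rwl} and~\ref{sec:models} define the embedding and the model. Section~\ref{sec:theory} states the theorems and describes the argument, Section~\ref{sec:comparison} compares it with earlier proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in the appendix.

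\section{The random walk Laplacian}
\label{sec:rwl}

Consider a simple undirected graph on $n$ nodes, none isolated, with adjacency matrix $\mat A=(a_{ij})$ and diagonal matrix of degrees $\mat D$. Its symmetric and random walk Laplacians are
\[
\Lsym=\mat D^{-1/2}\mat A\mat D^{-1/2},\qquad \Lrw=\mat D^{-1}\mat A .
\]
They have the same eigenvalues, all in $[-1,1]$, and $\mat D^{-1/2}$ maps eigenvectors of the first to eigenvectors of the second. Given $d$, we call the $d$ eigenvalues of largest magnitude, and their eigenvectors, \emph{leading}.

\begin{definition}[Random walk spectral embedding]
Let the diagonal matrix $\hat{\mat S}$ hold the leading eigenvalues of $\Lsym$ in decreasing order of signed value, and let the columns of $\breve{\mat U}$ be any corresponding orthonormal eigenvectors. The embedding is
\[
\hat{\mat X}^+=(\hat X_1^+,\ldots,\hat X_n^+)^\top=\mat D^{-1/2}\breve{\mat U}|\hat{\mat S}|^{1/2}\in\R^{n\times d}.
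\]
\end{definition}

The ordering is the one used in the proofs of \citep{mrd}; any other only permutes the coordinates. For a connected graph the first column is constant, and is discarded in practice. If some node is isolated we set $\hat{\mat X}^+=0$.

\section{Random graph models}
\label{sec:models}

Let $d=p+q$, let $\Ipq$ be diagonal with $p$ entries $1$ followed by $q$ entries $-1$, and let $\OO(p,q)=\{\mat Q:\mat Q^\top\Ipq\mat Q=\Ipq\}$. This group is closed under transposition.

\begin{definition}[Generalised random dot product graph]
Let $F$ be a distribution on $\R^d$ with invertible second moment matrix, whose support $\mathcal X$ satisfies $x^\top\Ipq y\in[0,1]$ for all $x,y\in\mathcal X$. Let $\rho_n\in(0,1]$ be a sparsity factor, with either $\rho_n=1$ or $\rho_n\to0$. Draw $\xi_1,\ldots,\xi_n$ independently from $F$ and put $X_i=\rho_n^{1/2}\xi_i$. Given these latent positions, the $a_{ij}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=X_i^\top\Ipq X_j$.
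\end{definition}

The set $\mathcal X$ is compact, because it is closed and contains a basis $y_1,\ldots,y_d$, for which the coordinates $x^\top\Ipq y_k$ are bounded. The targets of estimation are the \emph{degree-corrected latent positions}
\[
\tilde X_i=X_i/t_i,\qquad t_i=\sum_{j=1}^np_{ij}.
\]
Write $\xi\sim F$, $\mu=\E(\xi)$ and $h(x)=\mu^\top\Ipq x$. As in the proofs of \citep{mrd}, the expected degrees $t_i$ are taken to be uniformly of order $n\rho_n$. In terms of $F$, our standing assumption is
\begin{equation}
\label{eq:degree}
\min_{x\in\mathcal X}h(x)>0 .
\end{equation}
This says only that $0\notin\mathcal X$: if $h(x)=0$ then $\xi^\top\Ipq x=0$ almost surely, so $x=0$. The condition $t_i=\Theta(n\rho_n)$ is used in the appendix of \citep{mrd} without being displayed in its theorems. Remark~\ref{rem:degree} shows that connectivity alone cannot replace it.

The degree-corrected stochastic block model is the case $\xi_i=w_iv_{z_i}$. Here the community $z_i\in\{1,\ldots,K\}$ has law $\pi$, the weight $w_i\in(0,1]$ has law $H_{z_i}$, and the block matrix, of rank $d$, has entries $\mat B_{k\ell}=v_k^\top\Ipq v_\ell$.

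\section{Estimation theory}
\label{sec:theory}

Following \citep{mrd}, we write $Z_n=O_\PP(f(n))$ if for every $\alpha>0$ there is a constant $C$ such that $\PP\{|Z_n|>Cf(n)\}\le n^{-\alpha}$ for all large $n$.

\begin{theorem}[Uniform consistency]
\label{thm:tti}
Under the model of Section~\ref{sec:models}, suppose that $n\rho_n=\omega(\log n)$. There are random matrices $\mat Q=\mat Q_n\in\OO(p,q)$ such that
\[
\max_{1\le i\le n}\norm{\mat Q\hat X_i^+-\tilde X_i}=O_\PP\left(\frac{\log^{1/2}n}{n^{3/2}\rho_n}\right).
\]
\end{theorem}

\begin{theorem}[Central limit theorem]
\label{thm:clt}
In the same setting, and with the same $\mat Q$, fix $m$ and $x_1,\ldots,x_m\in\mathcal X$. Given $\xi_i=x_i$ for $i\le m$, the vectors $n^{3/2}\rho_n(\mat Q\hat X_i^+-\tilde X_i)$, $i\le m$, converge jointly in distribution to independent centred Gaussian vectors with covariances $\mat\Sigma(x_i)$, where
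\[
\mat\Sigma(x)=\frac{\Ipq\mat\Delta^{-1}\mat\Gamma_\rho(x)\mat\Delta^{-1}\Ipq}{h(x)^2},\qquad
\mat\Delta=\E\left(\frac{\xi\xi^\top}{h(\xi)}\right),
\]
and, with $\rho=\lim\rho_n\in\{0,1\}$,
\[
\mat\Gamma_\rho(x)=\E\left\{(x^\top\Ipq\xi)(1-\rho\,x^\top\Ipq\xi)
\left(\frac{\xi}{h(\xi)}-\frac{\mat\Delta\Ipq x}{h(x)}\right)
\left(\frac{\xi}{h(\xi)}-\frac{\mat\Delta\Ipq x}{h(x)}\right)^{\top}\right\}.
\]
\end{theorem}

These contain Theorems~4.1 and~4.2 of \citep{mrd}, which assume $n\rho_n=\omega(\log^{4c}n)$ for a universal $c\ge1$ and have $\log^cn$ in the uniform bound. The block model corollary given there follows by substituting $x=wv_k$ and conditioning on the community of $\xi$.

\begin{corollary}
Under a degree-corrected stochastic block model satisfying the conditions above, let $\theta_\ell\sim H_\ell$, $\omega_k=\sum_\ell\pi_\ell\E(\theta_\ell)\mat B_{k\ell}$ and $c_{k\ell}=\Ipq\mat\Delta^{-1}v_\ell/\omega_\ell-v_k/\omega_k$. All nodes of community $k$ have the same target $\rho_n^{-1/2}v_k/\sum_jw_j\mat B_{kz_j}$, and the limiting covariance for such a node of weight $w$ is
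\[
\frac{1}{w\omega_k^2}\sum_{\ell=1}^K\pi_\ell\,\E\{\theta_\ell\mat B_{k\ell}(1-\rho w\theta_\ell\mat B_{k\ell})\}\,c_{k\ell}c_{k\ell}^\top .
\]
\end{corollary}

The proof starts from the equation $\Lrw u=\lambda u$, which at node $j$ reads
\[
\sum_k a_{jk}(u_k-\lambda u_j)=0 .
\]
Deleting node $i$ removes one term, of size at most $2\infnorm u$, from the equation at each of its neighbours. This already accounts for the change in their degrees. A leading eigenvector is therefore an approximate eigenvector of the smaller graph, and lies close to its leading eigenspace. That space has dimension $d$ and is independent of the edges at $i$, so Bernstein's inequality controls the $i$th row of the noise on all of it at once. The resulting inequality, Lemma~\ref{lem:delete}, is used twice: once to bound the error, and once to show that the error is linear in the noise to first order.

\begin{remark}[The degree condition]
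\label{rem:degree}
Without Eq.~\ref{eq:degree} the uniform bound can fail for every power of the logarithm. Take $\rho_n=1$, two equally likely communities, $\mat B_{11}=\mat B_{22}=1/2$, $\mat B_{12}=1/4$ and $\PP(w_i\le s)=s^4$. With probability tending to one, all weights exceed $n^{-1/3}$ and the graph is connected. However, with probability of order $n^{-8}$, nodes $1$ and $2$ lie in different communities, $w_1,w_2\in[1/(2n),1/n]$ and $w_3\ge1/2$. Given this, with probability of order $n^{-2}$, the graph is connected and both have node $3$ as their only neighbour. The eigenvector equation then forces $\hat X_1^+=\hat X_2^+$, whereas $\tilde X_1$ and $\tilde X_2$ lie on two fixed, distinct rays and have norms at least of order $1/n$. So with probability at least of order $n^{-10}$, the largest error is at least of order $1/n$ for every $\mat Q$.
\end{remark}

\section{Comparison with other proofs}
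\label{sec:comparison}

The proof in \citep{mrd} combines a Taylor expansion of $\mat D^{-1/2}$ with two separate theories. The uniform bounds of \citep{grdpg} rest on an infinite series in powers of the noise matrix, whose rows are controlled by high-moment estimates originating in \citep{ekyy}. The expansion of \citep{tp} is a perturbation analysis of $\Lsym$ in the positive-definite case, which must then be adapted to general signature. The appendix below replaces all three ingredients.

Later work has extended the distributional theory to other normalisations. Fan et al.\ \citep{fan} treat a broad class of generalised Laplacians using local laws from random matrix theory. Park and Hao \citep{ph} follow the approach of \citep{tp} to obtain a central limit theorem for $\mat D^{-\alpha}\mat A\mat D^{-\alpha}$, $\alpha\in[0,1]$, assuming $q=0$, $n\rho_n=\omega(\log^2n)$ and Eq.~\ref{eq:degree}.

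The closest arguments to ours are of leave-one-out type. Deng et al.\ \citep{dls} already work with the equation $\mat Au=\lambda\mat Du$, to prove exact recovery in the symmetric two-community block model. Ke and Wang \citep{kw} obtain row-wise bounds with the factor $\log^{1/2}n$ for a regularised Laplacian, and allow much more severe degree heterogeneity than we do. Xie \citep{xie} proves entrywise limit theorems for the adjacency embedding of sparse graphs, and Zhou \citep{zhou} uses node deletion and a generalised eigenvalue equation to study a degree-capped adjacency matrix.

In the usual form of the method \citep{afwz}, one aligns the leave-one-out eigenvectors with the sample and population eigenvectors, and then bounds their entries so that a concentration inequality can be applied. Here those steps are replaced by the observation that \emph{every} subspace has a basis adapted to the maximum norm, which is Auerbach's classical lemma. Population eigenvectors and Procrustes problems do not appear. Two further devices are also classical: the residual bound in Lemma~\ref{lem:delete} is the one-vector case of the Davis--Kahan theorem \citep{dk}, and $\mat Q$ comes from an indefinite polar decomposition \citep{higham}. All three are proved where they are used, in a few lines each.

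\section{Conclusion}
\label{sec:conclusion}

The estimation theory of the random walk Laplacian can be developed directly from its eigenvector equation, without first developing that of the symmetric Laplacian. One node deletion inequality yields a row-wise expansion of the embedding, and both theorems are read off from it. The argument covers every signature, dense and sparse graphs, and repeated eigenvalues together, provided that degrees grow faster than $\log n$.

\appendix

\section{Proofs of Theorems~\ref{thm:tti} and~\ref{thm:clt}}

We write $\norm\cdot$ for the Euclidean and spectral norms, $Z_i$ for the $i$th row of a matrix $Z$ taken as a column vector, and $\tti Z=\max_i\norm{Z_i}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $F$ and the probability exponent $\alpha$, and $n$ is always large. Put
\[
J=\Ipq,\qquad S=\hat{\mat S},\qquad N=n\rho_n,\qquad \epsilon=(\log n/N)^{1/2}\to0 .
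\]

We use the matrix Bernstein inequality \citep[Theorem~1.4]{tropp}. If $Z^{(1)},Z^{(2)},\ldots$ are finitely many independent, centred, symmetric $k\times k$ matrices with $\norm{Z^{(\ell)}}\le b$ and $\norm{\sum_\ell\E\{(Z^{(\ell)})^2\}}\le\sigma^2$, then
\[
\PP\Big(\Big\|\sum_\ell Z^{(\ell)}\Big\|\ge s\Big)\le2k\exp\left(-\frac{s^2/2}{\sigma^2+bs/3}\right).
\]
For $k\le n$, the norm of the sum is therefore $O_\PP(\sigma\log^{1/2}n+b\log n)$.

Let $\bar\xi=n^{-1}\sum_j\xi_j$, so that $t_i/N=\xi_i^\top J\bar\xi$. Let $2\kappa>0$ be the smaller of $\min_{\mathcal X}h$ and the least eigenvalue of $\E(\xi\xi^\top)$. By Hoeffding's inequality, outside an event of probability exponentially small in $n$,
\begin{equation}
\label{eq:regular}
\kappa\le t_i/N\le1\quad\text{for all }i,\qquad n^{-1}\sum_j\xi_j\xi_j^\top\succeq\kappa I .
\end{equation}
Until Section~\ref{sec:finish}, we condition on latent positions satisfying Eq.~\ref{eq:regular}.

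Plain letters denote the rescaled matrices
\[
A=\mat A/N,\quad D=\mat D/N,\quad P=(p_{ij})/N,\quad T=\operatorname{diag}(t_i)/N,\quad E=A-P ,
\]
and $Y,\hat Y\in\R^{n\times d}$ have rows $Y_i=n\rho_n^{1/2}\tilde X_i=\xi_i/T_{ii}$ and $\hat Y_i=n\rho_n^{1/2}\hat X_i^+$. When no node is isolated, the definitions give
\begin{equation}
\label{eq:basic}
P=n^{-1}TYJY^\top T,\qquad A\hat Y=D\hat YS,\qquad \hat Y^\top D\hat Y=n|S| .
\end{equation}
By Eq.~\ref{eq:regular}, $\tti Y\lesssim1$ and $\Delta_n:=n^{-1}Y^\top TY\succeq\kappa I$.

\subsection{Concentration}

Delete node $i$ from the graph, take $d$ leading eigenvectors of the random walk Laplacian of what remains, and extend them by a zero in position $i$. Choose them by a fixed rule, and take none if the smaller graph has an isolated node. Let $V_i\subset\R^n$ be the span of these vectors, the coordinate vector $e_i$, and the columns of $Y$. Then $\dim V_i\le2d+1$, and $V_i$ is independent of the $i$th row of $E$. Define
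\[
\eta_i=N^{-1/2}+\max\{|(Ev)_i|:v\in V_i,\ \infnorm v\le1\},\qquad \bar\eta=n^{-1}\sum_i\eta_i .
\]
Since $V_i$ contains the columns of $Y$, and hence the all-one vector $YJ\bar\xi$,
\begin{equation}
\label{eq:first}
\norm{(EY)_i}\lesssim\eta_i,\qquad |D_{ii}-T_{ii}|\le\eta_i .
\end{equation}

\begin{lemma}
\label{lem:conc}
We have $\max_i\E(\eta_i)\lesssim N^{-1/2}$ and, with probability at least $1-n^{-\alpha}$,
\begin{equation}
\label{eq:good}
\norm E\lesssim\epsilon,\qquad n^{-1}\norm{Y^\top EY}\lesssim\epsilon n^{-1/2},\qquad \max_i\eta_i\lesssim\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
The diagonal entries of $E$ are at most $1/n$ in magnitude. They contribute $O(1/n)$ to each quantity and can be ignored. The $E_{ij}$, $i<j$, are independent and centred, with $|E_{ij}|\le1/N$ and variance at most $1/(nN)$. The first bound in Eq.~\ref{eq:good} is Bernstein's inequality for the summands $E_{ij}(e_ie_j^\top+e_je_i^\top)$, with $b=\sigma^2=1/N$. The second is the same inequality for $n^{-1}E_{ij}(Y_iY_j^\top+Y_jY_i^\top)$, with $b,\sigma^2\lesssim1/(nN)$.

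Now condition on $V_i$, and let the columns of $U$ be a basis for it. Among sets $\mathcal I$ of $\dim V_i$ rows, choose one maximising $|\det U_{\mathcal I}|$, and let $f_\ell$, $\ell\in\mathcal I$, be the columns of $UU_{\mathcal I}^{-1}$. Cramer's rule gives $\infnorm{f_\ell}\le1$, and every $v\in V_i$ equals $\sum_{\ell\in\mathcal I}v_\ell f_\ell$. Hence
\[
\eta_i\le N^{-1/2}+\sum_{\ell\in\mathcal I}|(Ef_\ell)_i| .
\]
Each $(Ef_\ell)_i$ is a sum of independent centred scalars with $b=\sigma^2=1/N$. So its mean absolute value is at most $N^{-1/2}$, and it is $O_\PP(\epsilon)$. A union bound over $\ell$ and $i$ finishes the proof.
\end{proof}

The next two subsections are deterministic, and assume Eq.~\ref{eq:good}.

\subsection{Deleting a node}

By Eq.~\ref{eq:first}, $\kappa/2\le D_{ii}\le2$ for all $i$. Thus $\Lsym=GJG^\top+O(\epsilon)$, where $G=n^{-1/2}D^{-1/2}TY$ satisfies $G^\top G\succeq(\kappa/2)I$. The matrix $GJG^\top$ has $p$ positive and $q$ negative eigenvalues, all of magnitude at least $\kappa/2$, and its other eigenvalues vanish. By Weyl's inequality,
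\begin{equation}
\label{eq:S}
S=J|S|,\qquad\norm{S^{-1}}\lesssim1 .
\end{equation}

\begin{lemma}
\label{lem:delete}
For every node $i$ and every $M\in\R^{d\times d}$,
\[
\norm{(E(\hat Y-YM))_i}\lesssim\eta_i\big(\tti{\hat Y-YM}+\epsilon\tti{\hat Y}\big).
\]
\end{lemma}

\begin{proof}
Let $u$ be a column of $\hat Y$, with $Au=\lambda Du$, and let $y$ be the same column of $YM$. Let $A'$ and $D'$ be the adjacency and degree matrices, divided by $N$, of the graph without node $i$, and let $u'$ be $u$ without its $i$th entry. For $j\ne i$ we have $D'_{jj}=D_{jj}-A_{ij}\in[\kappa/4,2]$ and
\[
(A'u'-\lambda D'u')_j=A_{ij}(\lambda u_j-u_i).
\]
Since $|\lambda|\le1$ and $\sum_jA_{ij}^2=D_{ii}/N$, it follows that $\norm{A'u'-\lambda D'u'}\lesssim N^{-1/2}\infnorm u$.

As a submatrix of $P+E$, the matrix $A'$ is within $\norm E$ of a matrix of rank at most $d$. So the non-leading eigenvalues of $L'=(D')^{-1/2}A'(D')^{-1/2}$ are $O(\epsilon)$, and by Eq.~\ref{eq:S} they are at distance at least $|\lambda|/2\gtrsim1$ from $\lambda$. If $\Pi$ is the orthogonal projection onto the non-leading eigenvectors of $L'$, then
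\[
\norm{\Pi(D')^{1/2}u'}\lesssim\norm{(L'-\lambda I)(D')^{1/2}u'}=\norm{(D')^{-1/2}(A'u'-\lambda D'u')}\lesssim N^{-1/2}\infnorm u .
\]
Let $r$ be $(D')^{-1/2}\Pi(D')^{1/2}u'$, extended by a zero in position $i$. Then $\norm r\lesssim N^{-1/2}\infnorm u$ and $u-r\in V_i$. Since also $y\in V_i$,
\[
|(E(u-y))_i|\le\eta_i\infnorm{u-r-y}+\norm E\norm r\le\eta_i\infnorm{u-y}+(\eta_i+\norm E)\norm r .
\]
The last term is $O(\epsilon N^{-1/2}\infnorm u)$, and $N^{-1/2}\le\eta_i$. Summing over the $d$ columns proves the lemma.
\end{proof}

\subsection{The row-wise expansion}

\begin{proposition}
\label{prop:expansion}
There is a matrix $\mat Q\in\OO(p,q)$ such that, for every $i$,
\begin{equation}
\label{eq:expansion}
\mat Q\hat Y_i-Y_i=T_{ii}^{-1}\sum_jE_{ij}\big(J\Delta_n^{-1}Y_j-Y_i\big)+O\big(\epsilon(\eta_i+\bar\eta)\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Linear alignment.} Put
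\[
M=n^{-1}JY^\top T\hat YS^{-1},\qquad R=\hat Y-YM .
\]
Eq.~\ref{eq:basic} gives $\norm{\hat Y}\lesssim n^{1/2}$, so $\norm M\lesssim1$. It also gives $P\hat Y=TYMS$, so the eigenvector equation becomes
\begin{equation}
\label{eq:exact}
D\hat Y=TYM+E\hat YS^{-1},\qquad\text{or equivalently}\qquad TR=E\hat YS^{-1}-(D-T)\hat Y .
\end{equation}
By Eq.~\ref{eq:first} and Lemma~\ref{lem:delete}, applied with the zero matrix, $\tti R\lesssim\epsilon\tti{\hat Y}\lesssim\epsilon(1+\tti R)$. As $\epsilon\to0$, this proves the first two of the bounds
\begin{equation}
\label{eq:R}
\tti R\lesssim\epsilon,\qquad\tti{\hat Y}\lesssim1,\qquad\norm{(ER)_i}\lesssim\epsilon\eta_i .
\end{equation}
The third follows from them by Lemma~\ref{lem:delete}, now applied with $M$.

\emph{Construction of $\mat Q$.} Multiply the first form of Eq.~\ref{eq:exact} on the left by $n^{-1}S^{-1}\hat Y^\top$. Using Eqs.~\ref{eq:basic} and~\ref{eq:S}, and $n^{-1}\hat Y^\top TY=SM^\top J$, we obtain
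\[
J=M^\top JM+n^{-1}S^{-1}\hat Y^\top E\hat YS^{-1}.
\]
By Eqs.~\ref{eq:good} and~\ref{eq:R}, and since $n^{-1/2}\le\bar\eta$, each term of
\[
\hat Y^\top E\hat Y=M^\top Y^\top EYM+(ER)^\top YM+\hat Y^\top ER
\]
is $O(n\epsilon\bar\eta)$. Therefore $W:=JM^\top JM=I+O(\epsilon\bar\eta)$, and $M$ has the bounded inverse $W^{-1}JM^\top J$. Define $W^{1/2}=I+O(\epsilon\bar\eta)$ by the binomial series in $W-I$. The identity $W^\top J=JW$ passes to this series, so $(W^{1/2})^\top JW^{1/2}=JW=M^\top JM$. It follows that
\begin{equation}
\label{eq:Q}
\mat Q^\top:=W^{1/2}M^{-1}\in\OO(p,q),\qquad\mat Q^\top=M^{-1}+O(\epsilon\bar\eta).
\end{equation}

\emph{The leading term.} By Eqs.~\ref{eq:R} and~\ref{eq:Q}, each row of $\hat Y\mat Q^\top-Y$ is within $O(\epsilon\bar\eta)$ of the same row of $\hat YM^{-1}-Y=RM^{-1}$. Substituting $\hat Y=YM+R$ in the second form of Eq.~\ref{eq:exact},
\[
TRM^{-1}=EY(MS^{-1}M^{-1})-(D-T)Y+\{ERS^{-1}-(D-T)R\}M^{-1}.
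\]
The $i$th row of the last term is $O(\epsilon\eta_i)$, by Eqs.~\ref{eq:first} and~\ref{eq:R}. For the first term, note that $JMS=n^{-1}Y^\top T\hat Y=\Delta_nM+O(\epsilon)$, which rearranges to $MS^{-1}M^{-1}=\Delta_n^{-1}J+O(\epsilon)$. As $\norm{(EY)_i}\lesssim\eta_i$, the $i$th row of $TRM^{-1}$ is
\[
J\Delta_n^{-1}(EY)_i-(D_{ii}-T_{ii})Y_i+O(\epsilon\eta_i).
\]
Since $D_{ii}-T_{ii}=\sum_jE_{ij}$, dividing by $T_{ii}$ gives Eq.~\ref{eq:expansion}.
\end{proof}

\subsection{Completing the proofs}
\label{sec:finish}

Define $\mat Q$ by Eq.~\ref{eq:Q} whenever $M$ is defined and $\norm{W-I}<1$, and as the identity otherwise. This choice does not depend on $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:tti}]
When Eqs.~\ref{eq:regular} and~\ref{eq:good} hold, the right-hand side of Eq.~\ref{eq:expansion} is $O(\epsilon)$ for all $i$, by Eq.~\ref{eq:first}. As $\alpha$ is arbitrary, $\max_i\norm{\mat Q\hat Y_i-Y_i}=O_\PP(\epsilon)$. Dividing by $n\rho_n^{1/2}$ gives the theorem.
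\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Set $\xi_i=x_i$ for $i\le m$, and take $\xi_{m+1},\xi_{m+2},\ldots$ from a single i.i.d.\ sequence. Almost surely the empirical distribution of $\xi_1,\ldots,\xi_n$ converges weakly to $F$ on the compact set $\mathcal X$. Condition on such a sequence. Then Eq.~\ref{eq:regular} holds for large $n$, $\max_j|T_{jj}-h(\xi_j)|\to0$ and $\Delta_n\to\mat\Delta$. So for $i\le m$, uniformly in $j$,
\[
g_{ij}:=T_{ii}^{-1}\big(J\Delta_n^{-1}Y_j-Y_i\big)=\frac{J\mat\Delta^{-1}}{h(x_i)}\left(\frac{\xi_j}{h(\xi_j)}-\frac{\mat\Delta Jx_i}{h(x_i)}\right)+o(1),
\]
and these vectors are bounded.

Eq.~\ref{eq:expansion} holds with probability tending to one. Multiply it by $N^{1/2}$. The remainder tends to zero in probability, because $\E\{N^{1/2}\epsilon(\eta_i+\bar\eta)\}\lesssim\epsilon$ by Lemma~\ref{lem:conc}. The terms with $j\le m$ contribute $O(N^{-1/2})$. Up to an error vanishing in probability, $n^{3/2}\rho_n(\mat Q\hat X_i^+-\tilde X_i)$ therefore equals
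\[
N^{-1/2}\sum_{j>m}(a_{ij}-p_{ij})g_{ij}.
\]
These $m$ sums involve disjoint sets of edges, so they are independent. Each has independent centred summands of size $O(N^{-1/2})$, and covariance
\[
\frac1n\sum_{j>m}(x_i^\top J\xi_j)(1-\rho_nx_i^\top J\xi_j)\,g_{ij}g_{ij}^\top\longrightarrow\mat\Sigma(x_i).
\]
The Lindeberg--Feller theorem gives the stated limit conditionally on the sequence. That limit does not depend on $\xi_{m+1},\xi_{m+2},\ldots$, so bounded convergence removes the conditioning on them.
\end{proof}

\end{document}
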